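\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dP}{\mathrm{P}}
\newcommand{\dQ}{\mathrm{Q}}
\newcommand{\dW}{\mathrm{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\win}{\omega}
\newcommand{\numwin}{N_{\omega}}
\newcommand{\rns}{\rho_{\mathtt{NS}}}
\newcommand{\rsns}{\rho_{\mathtt{SNS}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Sub-Nonsignalling Multiprover Parallel
  Repetition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the parallel repetition theorem of Lancien
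and Winter for finite $m$-prover games with sub-nonsignalling value
less than $1$. Earlier proofs pass from the repeated game to an
approximately nonsignalling strategy for one copy, which must then be
corrected. We instead apply linear programming duality to one copy and
finish with a Chernoff bound. The argument also lowers the constant
dividing the exponent from $O(2^{2m})$ to $2^{m+1}-4$, which is
optimal for sub-nonsignalling strategies up to a factor of $6$.
\end{abstract}

\section{Introduction}
A parallel repetition theorem asserts that provers who cannot win a
game with certainty have an exponentially small chance of winning many
copies of it at once. For two provers, this was proved by
Raz~\cite{Raz98} for classical strategies and by
Holenstein~\cite{Hol09} for nonsignalling ones. For more provers, the
nonsignalling version holds when the query distribution has full
support~\cite{BuhFehSch14,ArnRenVid16}, but not in
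general~\cite{HolYan19}. Lancien and Winter~\cite{LanWin16} obtained a
theorem for all query distributions by measuring the value of the game
with the larger class of sub-nonsignalling strategies. Their proof uses
de Finetti reductions. Tyagi and Watanabe~\cite{TyaWat19} then gave an
information theoretic proof, the simplest that we know of in the
literature. Both proofs produce an approximately nonsignalling strategy
for a single copy, and both need a further lemma to correct it.

In this paper, we prove the theorem without constructing any strategy.
By linear programming duality, the winning predicate is dominated by a
sum of payoffs, one for each coalition of provers, whose separate
optimal values add up to the value of the game. A coalition considered
alone is a single prover, for whom repetition is easy to analyze. The
inequality of arithmetic and geometric means then combines the
coalitions. Apart from elementary inequalities, the duality theorem is
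the only result that the proof quotes.

The ingredients are known. For two provers, the dual program that we
use was written down by Ito~\cite{Ito09} in order to approximate the
value in polynomial space; Holden and Kalai~\cite{HolKal19} extended
his approach to the multiprover sub-nonsignalling value. Multiplying
dual solutions across copies is a standard way to prove product
theorems for semidefinite relaxations of games
(see~\cite{FeiLov92,MitSze07}), and our last step is the exponential
moment method~\cite{Che52}. Our contribution is to multiply the dual
solution separately for each coalition, after scaling it and adding
$1$, and to observe that this suffices for the full theorem.

Sections~\ref{s:two-prover} and~\ref{s:multiprover} describe the
two-prover and multiprover problems and state the result,
Theorem~\ref{t:main}. The proof is in Section~\ref{s:proof}.
Section~\ref{s:discussion} shows that the constant we obtain has the
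right order.

{\em Notation.} All alphabets are finite, and $\exp$ is to the base
$e$. Let $\cM=\{1,\ldots,m\}$. For $x=(x_1,\ldots,x_m)$ and
$\cA\subseteq\cM$, we write $x_\cA$ for the restriction of $x$ to
$\cA$. A sequence of $n$ such tuples is written
$x^n=(x^{(1)},\ldots,x^{(n)})$. Marginals are indicated by their
arguments; for instance, $\dP(u_\cA|x)=\sum_{u_{\cA^c}}\dP(u|x)$.

\section{Two-Prover Parallel Repetition Theorem}\label{s:two-prover}
In a two-prover game $G=(\pi,\win)$, a query $x=(x_1,x_2)$ is drawn
from a distribution $\pi$. Prover $i$ receives $x_i$ and returns
$u_i$, and the predicate $\win(x,u)\in\{0,1\}$ indicates whether the
response $u=(u_1,u_2)$ wins. A strategy is a channel $\dP(u|x)$. It is
{\em nonsignalling} if $\dP(u_i|x)$ depends on $x$ only through $x_i$,
for $i=1,2$. The largest winning probability of such a strategy is
denoted by $\rns(G)$.

In the repeated game, $x^n$ is drawn from the product distribution
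$\pi^n$, and each prover answers all of its $n$ queries together. The
number of copies won is
\[
\numwin(x^n,u^n):=\sum_{j=1}^n\win(x^{(j)},u^{(j)}).
\]
Let $\rns(G^n,\Delta)$ be the largest probability of the event
$\{\numwin\ge n\Delta\}$ under a nonsignalling strategy
$\dP(u^n|x^n)$. We state Holenstein's theorem with the constant
obtained in~\cite{LanWin16}.

\begin{theorem}[\cite{Hol09,LanWin16}]\label{t:two}
For a two-prover game $G$, $0<\nu\le 1-\rns(G)$, and
$\Delta\ge\rns(G)+\nu$,
\[
\rns(G^n,\Delta)\le\exp(-n\nu^2/33).
\]
\end{theorem}

Kempe and Regev~\cite{KemReg09} showed that the quadratic dependence on
$\nu$ cannot be improved, even for $\Delta=1$. In particular, although
$\rns(G)$ is the value of a linear program, this value is not
multiplicative under repetition.

\section{Multiprover Parallel Repetition Theorem}\label{s:multiprover}
A game with $m\ge2$ provers and its repetition are defined in the same
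way, with queries in $\cX=\prod_{i\in\cM}\cX_i$ and responses in
$\cU=\prod_{i\in\cM}\cU_i$. A strategy is now nonsignalling if
$\dP(u_\cA|x)$ depends on $x$ only through $x_\cA$, for every
$\cA\subseteq\cM$. Holmgren and Yang~\cite{HolYan19} exhibited a
three-prover game with $\rns(G^n,1)=2/3$ for every $n$, so
Theorem~\ref{t:two} does not extend as it stands. The following
relaxation is needed.

\begin{definition}[Sub-nonsignalling strategies~\cite{LanWin16}]
A nonnegative function $\dP(u|x)$ is a {\em sub-nonsignalling strategy}
if for every $\cA\subseteq\cM$ there is a channel $\dQ_\cA$ with
\begin{align}
\dP(u_\cA|x)\le\dQ_\cA(u_\cA|x_\cA)\quad\text{for all }x,u_\cA.
\label{e:sns}
\end{align}
\end{definition}

We call a nonempty proper subset of $\cM$ a {\em coalition}. Let $\cS$
be the set of coalitions, and let
\[
K:=|\cS|=2^m-2.
\]
It suffices to impose~\eqref{e:sns} for $\cA\in\cS$. Indeed, for
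$\cA=\emptyset$ and $\cA=\cM$ the condition says only that
$\sum_u\dP(u|x)\le1$, and this follows on summing~\eqref{e:sns} over
$u_\cA$ for any coalition.

Probabilities and expectations under a strategy are sums against the
measure $\pi(x)\dP(u|x)$, whose total mass may be less than $1$. With
this convention, $\rsns(G)$ and $\rsns(G^n,\Delta)$ are defined as
before, with the maximum taken over sub-nonsignalling strategies. We
prove the following form of the theorem of~\cite{LanWin16}.

\begin{theorem}\label{t:main}
Let $G$ be a game with $m\ge2$ provers and $\rsns(G)<1$. If
$0<\nu\le1-\rsns(G)$ and $\Delta\ge\rsns(G)+\nu$, then for every
$n\ge1$,
\[
\rsns(G^n,\Delta)\le\exp\Big(-\frac{n\nu^2}{C_m}\Big),
\]
where $C_m=2K=2^{m+1}-4$.
\end{theorem}

The same statement is proved in~\cite{LanWin16} with
$C_m=5(2^{m+1}-3)^2$, and in \cite[Theorem 4]{TyaWat19} with another
constant of order $2^{2m}$.

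The bound applies in particular to nonsignalling strategies. For two
provers, $\rsns(G)=\rns(G)$~\cite{Ito09,LanWin16}, so
Theorem~\ref{t:two} follows with $4$ in place of $33$. For any number
of provers, if $\pi$ has full support, then $\rns(G)<1$ implies the
hypothesis $\rsns(G)<1$~\cite{LanWin16}.

Linear programming also enters the proofs for full support
in~\cite{BuhFehSch14,ArnRenVid16}, where it bounds the advantage of an
approximately nonsignalling strategy for one copy. That strategy has to
be extracted from the repeated game by a separate argument. Here the
dual solution is applied directly to the repeated game.

\section{A Short Proof of Theorem~\ref{t:main}}\label{s:proof}
Write $\rho=\rsns(G)$. We shall find a nonnegative function $Z$ of the
queries and responses that has expectation at most $1$ under every
sub-nonsignalling strategy, and that is exponentially large whenever
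$\numwin\ge n\Delta$. Sums and products over $\cA$ range over $\cS$.

The first lemma divides the value among the coalitions. One may read
$y_\cA$ as a payoff to the coalition $\cA$, and $v_\cA$ as a bound on
what its members can earn on average by pooling their queries.

\begin{lemma}\label{l:dual}
There are nonnegative functions $y_\cA(x,u_\cA)$ and $z_\cA(x_\cA)$,
$\cA\in\cS$, such that
\begin{align}
\sum_\cA y_\cA(x,u_\cA)&\ge\win(x,u) &&\forall\, x,u,
\label{e:cover}\\
\sum_{x_{\cA^c}}\pi(x)y_\cA(x,u_\cA)&\le z_\cA(x_\cA)
&&\forall\,\cA,x_\cA,u_\cA,
\label{e:budget}
\end{align}
and the numbers $v_\cA:=\sum_{x_\cA}z_\cA(x_\cA)$ satisfy
$\sum_\cA v_\cA=\rho$.
\end{lemma}

\begin{proof}
Consider maximizing $\sum_{x,u}\win(x,u)p(x,u)$ over nonnegative
variables $p(x,u)$ and $q_\cA(u_\cA|x_\cA)$, subject to
\begin{align}
\sum_{u_{\cA^c}}p(x,u)-\pi(x)q_\cA(u_\cA|x_\cA)&\le0
&&\forall\,\cA,x,u_\cA,
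\label{e:p1}\\
\sum_{u_\cA}q_\cA(u_\cA|x_\cA)&\le1 &&\forall\,\cA,x_\cA.
\label{e:p2}
\end{align}
The maximum is $\rho$. Indeed, a sub-nonsignalling strategy gives the
feasible point $p=\pi\dP$, $q_\cA=\dQ_\cA$. Conversely, given a
feasible point, increase each $q_\cA$ to a channel, and set $\dP=p/\pi$
where $\pi(x)>0$ and $\dP=0$ elsewhere. By~\eqref{e:p1}, $\dP$ is
sub-nonsignalling and $p=\pi\dP$.

The duality theorem \cite[Section 7.4]{Sch86} states that if
$\max\{c^{\top}\xi: B\xi\le b,\ \xi\ge0\}$ exists, then it equals
$b^{\top}\lambda$ for some $\lambda\ge0$ with $B^{\top}\lambda\ge c$.
Let $y_\cA(x,u_\cA)$ and $z_\cA(x_\cA)$ be the entries of $\lambda$
belonging to~\eqref{e:p1} and~\eqref{e:p2}, respectively. The column of
the variable $p(x,u)$ gives~\eqref{e:cover}, the column of
$q_\cA(u_\cA|x_\cA)$ gives~\eqref{e:budget}, and
$b^{\top}\lambda=\sum_\cA v_\cA$.
\end{proof}

The second lemma treats one coalition in the repeated game. For $s>0$,
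let
\[
F_\cA(x^n,u_\cA^n):=\prod_{j=1}^n
\big(1+s\,y_\cA(x^{(j)},u_\cA^{(j)})\big).
\]

\begin{lemma}\label{l:moment}
For every sub-nonsignalling strategy $\dP(u^n|x^n)$ and every
$\cA\in\cS$, we have $\bE[F_\cA]\le e^{nsv_\cA}$.
\end{lemma}

\begin{proof}
Since $F_\cA$ is nonnegative and involves only the responses of $\cA$,
condition~\eqref{e:sns} for the repeated game gives
\[
\bE[F_\cA]\le\sum_{x_\cA^n,u_\cA^n}\dQ_\cA(u_\cA^n|x_\cA^n)
\sum_{x_{\cA^c}^n}\pi^n(x^n)F_\cA(x^n,u_\cA^n).
\]
For fixed $x_\cA^n$ and $u_\cA^n$, the inner sum factors over the $n$
copies. By~\eqref{e:budget}, it is at most
\[
\prod_{j=1}^n\big(\pi(x_\cA^{(j)})+s\,z_\cA(x_\cA^{(j)})\big).
\]
This does not depend on $u_\cA^n$, so $\dQ_\cA$ sums to $1$. The
remaining sum over $x_\cA^n$ is $(1+sv_\cA)^n\le e^{nsv_\cA}$.
\end{proof}

It remains to average over the coalitions.

\begin{proof}[Proof of Theorem~\ref{t:main}]
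Fix a sub-nonsignalling strategy for the repeated game, and let
\[
Z:=\frac1K\sum_\cA e^{-nsv_\cA}F_\cA.
\]
By Lemma~\ref{l:moment}, $\bE[Z]\le1$. In each copy, $y_\cA\ge0$,
\eqref{e:cover}, and $\win\in\{0,1\}$ give, in turn,
\[
\prod_\cA(1+sy_\cA)\ge1+s\sum_\cA y_\cA\ge1+s\win=(1+s)^\win.
\]
Thus $\prod_\cA F_\cA\ge(1+s)^{\numwin}$. Since $\sum_\cA v_\cA=\rho$,
the inequality of arithmetic and geometric means yields
\[
Z^K\ge e^{-ns\rho}\prod_\cA F_\cA\ge e^{-ns\rho}(1+s)^{\numwin}.
\]
Take $s=\nu$. If $\numwin\ge n\Delta\ge n(\rho+\nu)$, then, using
$\ln(1+\nu)\ge\nu-\nu^2/2$ and $\rho+\nu\le1$,
\begin{align*}
\frac Kn\ln Z&\ge(\rho+\nu)\Big(\nu-\frac{\nu^2}2\Big)-\nu\rho\\
&=\nu^2-(\rho+\nu)\frac{\nu^2}2\ \ge\ \frac{\nu^2}2.
\end{align*}
Markov's inequality, which holds for any nonnegative measure, now gives
$\Pr(\numwin\ge n\Delta)\le\exp(-n\nu^2/(2K))$.
\end{proof}

\section{Discussion}\label{s:discussion}
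The number of provers enters the bound only when we average over the
$K$ coalitions. The next example, which is not needed for the proof,
shows that the resulting factor of $K$ cannot be avoided for
sub-nonsignalling strategies. It uses a multiparty form of the
Popescu--Rohrlich box~\cite{PopRoh94}.

\begin{example}
The verifier draws a coalition $\cT\in\cS$ and a bit $b$, uniformly and
independently. Every prover is told $\cT$, and the provers outside
$\cT$ are also told $b$. The responses are bits, and they win if
$\bigoplus_{i\in\cT}u_i=b$. Since $x_\cT$ does not depend on $b$,
condition~\eqref{e:sns} with $\cA=\cT$ bounds the winning probability
given $\cT$ by $1/2$. Constant responses attain this bound, so
$\rsns(G)=1/2$.

For $x$ in the support of $\pi$, let $\dW(\cdot|x)$ be uniform on the
winning responses, and consider its marginal on a coalition $\cA$. If
$\cT\not\subseteq\cA$, the marginal is uniform. If $\cT\subsetneq\cA$,
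it is determined by $x_\cA$, which reveals both $\cT$ and $b$. If
$\cT=\cA$, it is at most twice the uniform distribution. As $x_\cA$
always reveals $\cT$, there is a channel $\dQ_\cA$ with
\[
\dW(u_\cA|x)\le2^{\mathbf 1[\cT=\cA]}\,\dQ_\cA(u_\cA|x_\cA).
\]
In the repeated game, let $L=\max_{\cA\in\cS}|\{j:\cT^{(j)}=\cA\}|$ and
set
\[
\dP(u^n|x^n)=2^{-L}\prod_{j=1}^n\dW(u^{(j)}|x^{(j)}),
\]
with $\dP=0$ outside the support of $\pi^n$. The marginal of $\dP$ on
$\cA$ is dominated by the $n$-fold product of $\dQ_\cA$, so $\dP$ is
sub-nonsignalling. All of its mass lies on responses that win every
copy. By Jensen's inequality and the law of large numbers,
\[
\rsns(G^n,1)\ge\bE[2^{-L}]\ge2^{-\bE[L]}=2^{-n/K-o(n)},
\]
where these expectations are over $x^n\sim\pi^n$. Taking $\nu=1/2$ and
$\Delta=1$, we see that any constant valid in Theorem~\ref{t:main}
satisfies $C_m\ge K/(4\ln2)$. Our constant $2K$ exceeds this by a
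factor of $8\ln2<6$.
\end{example}

The method depends on the value being given by the
program~\eqref{e:p1}--\eqref{e:p2}, and it gives no information when
$\rsns(G)=1$. For such games the nonsignalling value of the repeated
game stays bounded away from zero~\cite{HolYan19}. The classical value,
if it is less than $1$, was recently shown to decay exponentially at a
game-dependent rate by different means; see the exposition
in~\cite{Mit26}, where the result is credited to Gemini.

\end{document}
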